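\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{^\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\du}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\x}{\mathsf x}\newcommand{\y}{\mathsf y}\newcommand{\z}{\mathsf z}
\newcommand{\w}{\mathsf w}\newcommand{\s}{\mathsf s}\newcommand{\p}{\mathsf p}
\newcommand{\q}{\mathsf q}\newcommand{\uu}{\mathsf u}\newcommand{\vv}{\mathsf v}
\newcommand{\av}{\mathsf a}\newcommand{\bv}{\mathsf b}\newcommand{\cv}{\mathsf c}
\newcommand{\dv}{\mathsf d}\newcommand{\ov}{\mathsf o}
\newcommand{\Ab}{\mathsf A}\newcommand{\Bb}{\mathsf B}\newcommand{\Cb}{\mathsf C}
\newcommand{\Eb}{\mathsf E}\newcommand{\Gb}{\mathsf G}\newcommand{\Hb}{\mathsf H}
\newcommand{\Ib}{\mathsf I}\newcommand{\Mb}{\mathsf M}\newcommand{\Ob}{\mathsf O}
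\newcommand{\Pb}{\mathsf P}\newcommand{\Qb}{\mathsf Q}\newcommand{\Rb}{\mathsf R}
\newcommand{\Sb}{\mathsf S}\newcommand{\Ub}{\mathsf U}\newcommand{\Vb}{\mathsf V}
\newcommand{\Xb}{\mathsf X}\newcommand{\Zb}{\mathsf Z}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent{\bf #1. }}{\hfill$\Box$\par\medskip}

\begin{document}

{\Large\raggedright\sf
Extended Trust-Region Problems with Two Ellipsoids:\\[0.5em]
Approximate Semidefinite Lifts Can Require Size $\eps^{-\Omega(1)}$\par}
\bigskip
\noindent\rule{\textwidth}{0.75pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study semidefinite relaxations for minimizing a nonconvex quadratic over the unit ball, subject to one further quadratic constraint and to linear inequalities. The constraints of a relaxation may depend arbitrarily on the feasible set, but not on the objective. Suppose that the two quadrics cross transversally at a point where the linear constraints are slack, and that the Hessian of the further constraint differs from every multiple of the identity by a matrix of rank at least $60$. We prove that every such relaxation of order $N$ has a worst-case gap of at least $cN^{-C}$. Here $C$ is an absolute constant, and $c>0$ depends only on the constraints of the problem. Thus, for one fixed pair of concentric ellipsoids, accuracy $\eps$ requires semidefinite size $\eps^{-\Omega(1)}$. The same problem can be solved in time polynomial in $\log(1/\eps)$, and it has an $\eps$-accurate copositive relaxation of order $O(\log(1/\eps))$. Its lifted convex hull is therefore a fixed compact convex semialgebraic set without semidefinite outer approximations of polylogarithmic size.
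\end{abstract}

\section{Introduction}

We are concerned with the extended trust-region problem
\begin{eqnarray*}
\mathrm{(P)} & \displaystyle\min_{\x\in\R^n} & f_0(\x):=\x\T\Qb_0\x+2\q_0\T\x\\
&\mbox{subject to}& f_1(\x):=\x\T\Qb_1\x+2\q_1\T\x+\gamma_1\le0\\
&& f_2(\x):=\norm{\x}^2-1\le0\\
&& \Bb\x\le\bv,
\end{eqnarray*}
where $\Qb_0$ and $\Qb_1$ are symmetric and the linear constraints may be absent. We denote its feasible set by $F$. If $\Qb_1$ is positive definite and there are no linear constraints, (P) is the Celis--Dennis--Tapia (CDT), or two-trust-region, problem.

Several special cases of (P) have a semidefinite relaxation that is exact for all objectives. This is so for one ball, for one ball with one cut \cite{SZ}, for one ball with cuts that do not meet inside it \cite{BY}, and for two Euclidean balls \cite{KOY,Burer}. For two general ellipsoids, increasingly strong relaxations have been proposed \cite{BA13,YB,Anst,Burer,BA26}. The search for them is encouraged by Bienstock's theorem \cite{Bien}: for rational data, an $\eps$-feasible and $\eps$-optimal point of the CDT problem can be found in time polynomial in the input size and $\log(1/\eps)$.

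Bomze, Jeyakumar and Li \cite{BJL} introduced a copositive relaxation of (P) and gave sufficient conditions for its exactness. To make it computable, they proposed replacing the copositive cone by semidefinite or polyhedral hierarchies. This raises the question that we answer here. How fast can the gap of a semidefinite relaxation of (P) decrease with its size, if the relaxation is designed in the best possible way?

Theorems on exact representations do not answer this question. Scheiderer \cite{Sch} showed that some convex semialgebraic sets are not projections of spectrahedra; further examples are in \cite{Faw,BKT,Nish}. But a set without an exact representation may have very small approximate ones. A ball is not a polytope, yet it is approximated within $\eps$ by a linear program of size $O(\log(1/\eps))$ \cite{BTN}. The graph of the logarithm is not even semialgebraic, yet it has semidefinite approximations of polylogarithmic size on compact intervals \cite{FSP}. The lower bounds of Lee, Raghavendra and Steurer \cite{LRS} do apply to approximations, but they concern combinatorial problems of growing dimension. We know of no earlier result that excludes semidefinite approximations of polylogarithmic size for a fixed convex semialgebraic set.

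We work under two assumptions.
\begin{description}
\item[(A1)] There is a point $\bar\x$ with $f_1(\bar\x)=f_2(\bar\x)=0$ and $\Bb\bar\x<\bv$ at which $\nabla f_1$ and $\nabla f_2$ are linearly independent.
\item[(A2)] $\operatorname{rank}(\Qb_1-\theta\Ib)\ge60$ for every $\theta\in\R$.
\end{description}
Condition (A2) holds for generic $\Qb_1$ when $n\ge61$. Our contributions are the following.
\begin{itemize}
\item Under (A1) and (A2), every semidefinite relaxation of order $N$ whose constraints do not depend on the objective has a worst-case gap of at least $cN^{-C}$ (Theorem~\ref{main}). Polyhedral relaxations already achieve a polynomial rate, so the best possible gap is $N^{-\Theta(1)}$. In particular, the CDT problem has no family of such relaxations with gap $\eps$ and size polynomial in $n$ and $\log(1/\eps)$. This separates algorithms from formulations, as Rothvoss \cite{Roth} did for matching and linear programming.
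\item If in addition $\Qb_1$ is positive definite, the copositive relaxation of \cite{BJL} reaches gap $O(\eps)$ with order $O(\log(1/\eps))$ once redundant linear constraints are added. Every semidefinite inner approximation of the copositive cone that retains this accuracy has order $\eps^{-\Omega(1)}$ (Corollary~\ref{hier}).
\end{itemize}

The proof starts, as in \cite{GPT}, by turning a relaxation into a positive semidefinite matrix function on $F$. Scheiderer's method \cite{Sch} expands a square root of this function at a generic point. That step gives nothing for approximations, because the function may oscillate on scales as fine as $\eps$; this is how the construction in \cite{BTN} gains its efficiency. We remove the oscillations by averaging along randomly chosen linear spaces on a quadric associated with the two constraints. The smoothing estimate is of the type known as velocity averaging \cite{GLPS}, and the aim of replacing the matrix function by a polynomial one is shared with \cite{LRS}. We then show that first derivatives of the square root must approximate a large diagonally dominant matrix, which bounds $N$ from below. The use of a boundary line to constrain sums of squares is in the spirit of \cite{GN}.

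Section~2 fixes notation and records two elementary facts. Section~3 defines the relaxations and states the main theorem. Section~4 reduces it to a problem on a single quadric, and Section~5 proves the lower bound. Section~6 treats hierarchies for the copositive relaxation.

\section{Preliminaries}

We write $\ov$, $\Ob$ and $\Ib$ for zero vectors, zero matrices and identity matrices, $\oplus$ for the direct sum, and $\du{\Ab}{\Cb}=\tr(\Ab\T\Cb)$. For vectors and matrices, $\norm\cdot$ is the Euclidean or Frobenius norm, and $\norm\cdot_2$ is the spectral norm. A \emph{quadratic} is a polynomial of degree at most two. The Shor matrix of $f(\x)=\x\T\Qb\x+2\q\T\x+\gamma$ is
\[
\Mb(f):=\begin{bmatrix}\gamma&\q\T\\ \q&\Qb\end{bmatrix},
\qquad\mbox{and we put}\quad\norm f:=\norm{\Mb(f)}_2 .
\]

A \emph{spectrahedral shadow of order $N$} is a set
\begin{equation}\label{shadow}
\{\Pi(\p):\p\in\R^l,\ \Gb(\p)\succeq\Ob\},
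\end{equation}
where $\Pi$ and $\Gb$ are affine maps and $\Gb(\p)$ is symmetric of order $N$. Neither $l$ nor the real coefficients are restricted. Several linear, second-order cone or semidefinite constraints are combined into one block-diagonal constraint, so their orders add.

\begin{lemma}\label{farkas}
Let $\mathcal P=\{\p:\Gb(\p)\succeq\Ob\}$ be nonempty, and let $\ell$ be affine and nonnegative on $\mathcal P$. Then there are $\Cb\succeq\Ob$ and $c\ge0$ with $\ell(\p)=\du{\Gb(\p)}{\Cb}+c$ for all $\p\in\mathcal P$.
\end{lemma}
\begin{proof}
Restrict $\p$ to the affine hull of $\mathcal P$. There the range of every $\Gb(\p)$ lies in the range of $\Gb(\p_0)$, where $\p_0$ is a relative interior point of $\mathcal P$. After compression to that range, Slater's condition holds. The claim is then semidefinite duality with dual attainment.
\end{proof}

We also need the fact that a logarithmic derivative is rarely large.

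\begin{lemma}\label{logder}
Let $P$ be a real univariate polynomial of degree at most $d$, let $I$ be an interval of length at most one, and let $t\ge1$. Then $\{x\in I:|P'(x)|>t|P(x)|\}$ has measure at most $2d(1+\log t)/t$.
\end{lemma}
\begin{proof}
The set is empty if $P$ is constant. Otherwise let $x_i$ be the real parts of the roots of $P$. On the set in question, $\sum_i\min\{t,|x-x_i|^{-1}\}\ge t$. Each summand has integral at most $2+2\log t$ over $I$. Now apply Markov's inequality.
\end{proof}

\section{Semidefinite relaxations of the extended trust-region problem}

For a quadratic $f$, put $z^*(f):=\min_Ff$. We allow relaxations in moment form and in certificate form. A \emph{semidefinite relaxation of order $N$} for $F$ is either of the following.
\begin{description}
\item[(a)] A spectrahedral shadow $\mathcal R$ of order $N$ that contains $\binom1\x\binom1\x\T$ for all $\x\in F$. It gives the bound $z(f):=\inf\{\du{\Mb(f)}{\Xb}:\Xb\in\mathcal R\}$.
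\item[(b)] A spectrahedral shadow $\mathcal R$ of order $N$ whose elements are quadratics that are nonnegative on $F$. It gives the bound $z(f):=\sup\{\mu:f-\mu\in\mathcal R\}$.
\end{description}
In both cases $z(f)\le z^*(f)$, and the \emph{gap} is
\[
\gap(\mathcal R):=\sup\{z^*(f)-z(f):\norm f\le1\}.
\]
The definition includes the Shor relaxation with any finite system of valid linear, second-order cone or semidefinite constraints, in any number of additional variables. It also includes every level of the moment and sum-of-squares hierarchy.

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. If the constraints of {\rm(P)} satisfy {\rm(A1)} and {\rm(A2)}, then there is $c>0$, depending only on these constraints, such that
\[
\gap(\mathcal R)\ge c\,N^{-C}
\]
for every $N\ge1$ and every semidefinite relaxation $\mathcal R$ of order $N$ for $F$.
\end{thm}

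The proof is completed at the end of Section~5.

\begin{example}{\bf(Two concentric ellipsoids)}
Let
\[
F=\{(\x_1,\x_2)\in\R^{60}\times\R^{60}:\ \norm{\x_1}^2+\norm{\x_2}^2\le1,\ \ \norm{\x_1}^2+3\norm{\x_2}^2\le2\}.
\]
Condition {\rm(A2)} is clear, and {\rm(A1)} holds wherever $\norm{\x_1}^2=\norm{\x_2}^2=1/2$. The set $\mathcal H=\operatorname{conv}\{\binom1\x\binom1\x\T:\x\in F\}$ is compact, convex and semialgebraic. A spectrahedral shadow that contains $\mathcal H$ and lies within distance $\eps$ of it is a relaxation with gap $O(\eps)$. Its order is therefore $\Omega(\eps^{-1/C})$.
\end{example}

\begin{rem}{\bf(The polynomial rate is attained)}
Take an $\eps$-net of $\{f:\norm f\le1\}$ with $O(\eps^{-\nu})$ elements, where $\nu=\binom{n+2}2$. Impose $|X_{ij}|\le1$ for all $i,j$, and $\du{\Mb(f)}{\Xb}\ge z^*(f)$ for all $f$ in the net. This polyhedral relaxation has gap $O(\eps)$. Hence, under {\rm(A1)} and {\rm(A2)}, the least order needed for gap $\eps$ is $\eps^{-\Theta(1)}$, both in linear and in semidefinite programming.
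\end{rem}

We use a relaxation only through the following version of the factorization theorem of Gouveia, Parrilo and Thomas \cite{GPT}.

\begin{lemma}\label{factor}
Suppose that $F$ has a semidefinite relaxation of order $N$ with gap less than $\eps$. Then there are matrices $\Ab(\x)\succeq\Ob$ of order $N+2$, for $\x\in F$, with the following property. For every quadratic $f$ with $f\ge\eps\norm f$ on $F$, there is $\Cb\succeq\Ob$ such that $f(\x)=\du{\Ab(\x)}{\Cb}$ for all $\x\in F$.
\end{lemma}
\begin{proof}
We may assume $\norm f=1$, so that $z(f)>0$. Write $\mathcal R$ as in \eqref{shadow}.

In case (a), choose for each $\x\in F$ a feasible $\p(\x)$ with $\Pi(\p(\x))=\binom1\x\binom1\x\T$. Put $\Ab(\x)=\Gb(\p(\x))\oplus\Ib_2$, and apply Lemma~\ref{farkas} to $\p\mapsto\du{\Mb(f)}{\Pi(\p)}$.

In case (b), apply Lemma~\ref{farkas} to the value of the quadratic $\Pi(\p)$ at $\x\in F$. This value equals $\du{\Gb(\p)}{\Cb(\x)}+c(\x)$ for all feasible $\p$. Put $\Ab(\x)=\Cb(\x)\oplus c(\x)\oplus1$. Since $f=\Pi(\p)+\mu$ for some feasible $\p$ and some $\mu>0$, we can take $\Cb=\Gb(\p)\oplus1\oplus\mu$.
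\end{proof}

\section{Reduction to a ruled quadric}

We now pass to a model that does not depend on (P). Its points are
\[
\y=(\z,\uu,\vv)\in\R^5\times\R^{10}\times\R^{10},\qquad \z=(\w,\s,\xi)\in\R^2\times\R^2\times\R .
\]
Put
\[
q(\y):=\xi^2+\w\T\s+\uu\T\vv,\qquad Y:=\{\y\in\R^{25}:\norm\y^2+q(\y)^2\le1\}.
\]
For a quadratic $g$ in $(\y,\tau)\in\R^{26}$, write $\hat g(\y):=g(\y,q(\y))$. This polynomial has degree at most four. We call $g$ \emph{admissible} if $\norm g\le1$ and $\hat g(\y)\ge0$ whenever $\norm\y\le1$.

Let $0<\delta\le1$. A \emph{$\delta$-factorization of order $m$} consists of positive semidefinite $m\times m$ matrices $\Ab(\y)$, for $\y\in Y$, and $\Cb_g$, for admissible $g$, such that
\begin{equation}\label{fact}
\du{\Ab(\y)}{\Cb_g}=\hat g(\y)+\delta\qquad\mbox{for all }\y\in Y\mbox{ and all admissible }g.
\end{equation}

\begin{prop}\label{reduce}
Assume {\rm(A1)} and {\rm(A2)}. There is $c_0>0$ such that, for $0<\delta\le1$, every semidefinite relaxation of order $N$ for $F$ with gap less than $c_0\delta^2$ yields a $\delta$-factorization of order $N+2$.
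\end{prop}
\begin{proof}
In this proof, constants depend only on the constraints of (P).

Let $\theta_1\le\dots\le\theta_n$ be the eigenvalues of $\Qb_1$. By (A2), $\theta_{30}<\theta_{n-29}$. Choose $\theta$ strictly between these two numbers, and put $\phi:=f_1-\theta f_2$. At $\bar\x$, the functions $\phi$ and $f_2$ vanish and have independent gradients. So there are points $\cv$ arbitrarily close to $\bar\x$ with $\phi(\cv)=0$ and $f_2(\cv)=-2\varrho^2$, where $\varrho>0$. Fix one so close that $\Bb\x\le\bv$ whenever $\norm{\x-\cv}\le2\varrho$.

Let $W$ be the orthogonal complement of $\cv$ and $\nabla\phi(\cv)$. By interlacing, for some $\kappa>0$ the compression of $\Qb_1-\theta\Ib$ to $W$ has $28$ eigenvalues $\ge\kappa$ and $28$ eigenvalues $\le-\kappa$. Pair the corresponding eigenvectors. In each of the $28$ resulting planes, the Rayleigh quotient takes every value in $[-\kappa,\kappa]$. Hence every symmetric matrix of order $28$ and spectral norm at most $\kappa$ equals $\Vb\T(\Qb_1-\theta\Ib)\Vb$ for some isometry $\Vb:\R^{28}\to W$. We can therefore choose $\Vb$ so that, at $\x'=\cv+\varrho\Vb(\alpha,\y,\tau,\beta)$,
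\begin{equation}\label{section}
f_2(\x')=\varrho^2(\alpha^2+\norm\y^2+\tau^2+\beta^2-2),\qquad
\phi(\x')=\kappa\varrho^2(q(\y)-\alpha\tau).
\end{equation}
For $\y\in Y$, let $\iota(\y)$ be the point $\x'$ with $\alpha=1$, $\tau=q(\y)$ and $\beta=(1-\norm\y^2-q(\y)^2)^{1/2}$. Both $f_1$ and $f_2$ vanish at $\iota(\y)$, and $\iota(\y)\in F$.

For arbitrary $\x$, define $(\alpha,\y,\tau,\beta):=\Vb\T(\x-\cv)/\varrho$, and let $\x'$ be the corresponding point above. These are affine functions of $\x$. The quadratic
\[
e(\x):=-f_1(\x)-f_2(\x)+\norm{\x-\x'}^2+(\alpha-1)^2
\]
vanishes on $\iota(Y)$, and each of its four terms is nonnegative on $F$. Since $F$ is bounded, $f_2(\x')$, $\phi(\x')$ and $\alpha-1$ are all $O(\sqrt{e(\x)})$ on $F$. By \eqref{section},
\[
\norm\y\le1+O(\sqrt{e(\x)}),\qquad |\tau-q(\y)|=O(\sqrt{e(\x)}).
\]
Thus $(\y,\tau)$ lies within $O(\sqrt{e(\x)})$ of the graph of $q$ over the unit ball. So there is a constant $K$ with $g(\y,\tau)\ge-K\sqrt{e(\x)}$ for all $\x\in F$ and all admissible $g$. It follows that
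\[
f(\x):=g(\y,\tau)+\delta+\frac{K^2}{2\delta}\,e(\x)\ \ge\ \frac\delta2\qquad\mbox{on }F .
\]
As $\norm f=O(1/\delta)$, we have $f\ge c_0\delta^2\norm f$ on $F$ for a suitable $c_0>0$. Apply Lemma~\ref{factor}, and note that $f(\iota(\y))=\hat g(\y)+\delta$.
\end{proof}

Next we normalize the factorization. Rescalings of this kind were introduced by Bri\"et, Dadush and Pokutta \cite{BDP}.

\begin{lemma}\label{normal}
If a $\delta$-factorization of order $m$ exists, then there is one of order at most $m$ in which $\Ab$ is Borel measurable, $\tr\Ab(\y)\le m$ and $\tr\Cb_g\le3$.
\end{lemma}
\begin{proof}
The pairs $(\Cb_g,\hat g+\delta)$ lie in a finite-dimensional space, so finitely many of the equations \eqref{fact} imply all of them. Replace $\Ab(\y)$ by their positive semidefinite solution of least norm. This is a semialgebraic function of $\y$, hence Borel measurable.

Compress all matrices to the sum of the ranges of the $\Cb_g$. A finite sum of the $\Cb_g$ is then positive definite, so $\Ab$ is bounded. Compress again, to the sum of the ranges of the $\Ab(\y)$. Neither step affects \eqref{fact}.

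The closed convex hull of $\Ab(Y)$ is now compact and contains a positive definite matrix. Let $\Ab_*$ maximize the determinant on it. Replace $\Ab$ by $\Ab_*^{-1/2}\Ab\Ab_*^{-1/2}$ and $\Cb_g$ by $\Ab_*^{1/2}\Cb_g\Ab_*^{1/2}$, so that the maximizer becomes $\Ib$. First-order optimality gives $\tr(\Ab(\y)-\Ib)\le0$. Also $\tr\Cb_g=\du{\Ib}{\Cb_g}\le\max_Y\hat g+\delta\le3$.
\end{proof}

\subsection*{A family of valid inequalities}

For an integer $k\ge4$ and $i,j\in\{1,\dots,k\}$, put
\[
\sigma:=k^{-3},\qquad
\w_j:=(1-\sigma)\Big(\cos\frac{2\pi j}k,\ \sin\frac{2\pi j}k\Big),\qquad
\lambda_{ij}:=\frac1{1-\w_i\T\w_j}.
\]
Then $0<\lambda_{ij}\le k^3$. For $T>0$, define the quadratics
\[
g_i(\y,\tau):=\tau+T\big(\norm{\s-\tau\w_i}^2+\norm\vv^2\big)+4k^6/T
\]
and the parabolas
\[
\gamma_{ij}(\xi):=\big((\w_j,\ \lambda_{ij}\xi^2\w_i,\ \xi),\ \ov,\ \ov\big)\in\R^{25}.
\]
The point $\y_j:=\gamma_{ij}(0)$ does not depend on $i$. Neither does the tangent $\gamma_{ij}'(0)$, which is the unit vector of the coordinate $\xi$.

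\begin{lemma}\label{valid}
We have $\hat g_i(\y)\ge0$ whenever $\norm\y\le1+\sigma/2$. Moreover,
\begin{equation}\label{curve}
\hat g_i\big(\gamma_{ij}(\xi)+(\ov,\uu,\ov)\big)=\lambda_{ij}\xi^2+4k^6/T\qquad\mbox{for all }\xi\in\R,\ \uu\in\R^{10}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\tau=q(\y)$ and $\zeta=(\norm{\s-\tau\w_i}^2+\norm\vv^2)^{1/2}$. Then
\[
\tau(1-\w_i\T\w)=\xi^2+\w\T(\s-\tau\w_i)+\uu\T\vv\ \ge\ -\norm\y\,\zeta .
\]
If $\norm\y\le1+\sigma/2$, then $1-\w_i\T\w\ge\sigma/2$. Hence $\tau\ge-4k^3\zeta\ge-T\zeta^2-4k^6/T$.

At the point in \eqref{curve}, $\tau=\xi^2(1+\lambda_{ij}\w_i\T\w_j)=\lambda_{ij}\xi^2$, and so $\zeta=0$.
\end{proof}

\begin{lemma}\label{rank}
A $k\times k$ matrix whose entries differ from the $\lambda_{ij}$ by at most $1$ is nonsingular.
\end{lemma}
\begin{proof}
We have $\lambda_{ii}\ge k^3/2$. If $i$ and $j$ have cyclic distance $l\ge1$, then
\[
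1-\w_i\T\w_j\ge\tfrac12\big(1-\cos(2\pi l/k)\big)=\sin^2(\pi l/k)\ge4l^2/k^2 .
\]
So $\sum_{j\ne i}\lambda_{ij}\le\frac12k^2\sum_{l\ge1}l^{-2}\le k^2$. Since $k^3/2-1>k^2+k$, the perturbed matrix is strictly diagonally dominant.
\end{proof}

\section{A lower bound for approximate factorizations}

Throughout this section, $O(\cdot)$ hides absolute constants only.

\subsection*{Averaging along random rulings}

By \eqref{curve}, we may average a factorization over $\uu$ without changing what it says on the parabolas. We first move the $\uu$-space by a random linear map that preserves $q$.

Write $q(\y)=\z\T\Sb\z+\uu\T\vv$ with $\Sb$ symmetric. Let $\Eb$ be a $5\times10$ matrix and $\Theta$ a skew-symmetric $10\times10$ matrix. We take the entries of $\Eb$ and the entries of $\Theta$ above the diagonal to be independent and uniform on $[-\rho,\rho]$, where $0<\rho\le1$. Define
\[
\Ub(\z,\uu,\vv):=\big(\z+\Eb\uu,\ \ \uu,\ \ \vv-2\Eb\T\Sb\z-\Eb\T\Sb\Eb\uu+\Theta\uu\big).
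\]
Expanding shows that $q(\Ub\y)=q(\y)$. Also $\norm{\Ub-\Ib}=O(\rho)$. Let $\Gamma\uu:=\Ub(\ov,\uu,\ov)$. For $\omega=(\omega_\z,\omega_\uu,\omega_\vv)\in\R^{25}$ we have
\[
\Gamma\T\omega=\Eb\T\omega_\z+\omega_\uu-(\Theta+\Eb\T\Sb\Eb)\,\omega_\vv .
\]

Fix a smooth probability density $\chi$ on $\R^{10}$ supported in $\{\norm\uu\le1/2\}$. Its Fourier transform $\widehat\chi(\nu)=\int e^{\mathrm i\nu\T\uu}\chi(\uu)\,d\uu$ satisfies $|\widehat\chi|\le1$ and $|\widehat\chi(\nu)|^2=O((1+\norm\nu)^{-11})$.

\begin{lemma}\label{average}
If $\rho$ is below a suitable absolute constant and $\rho\norm\omega_\infty\ge1$, then
\[
\mathbb E\,|\widehat\chi(\Gamma\T\omega)|^2=O\big((\rho\norm\omega_\infty)^{-9}\big).
\]
\end{lemma}
\begin{proof}
Put $X=\norm\omega_\infty$. We distinguish cases by the position of a coordinate of modulus $X$.

If it belongs to $\omega_\uu$, then $\norm{\Gamma\T\omega}\ge X-O(\rho X)\ge X/2$, and the claim follows.

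Suppose it is the $l$th coordinate of $\omega_\z$. Condition on everything except the $l$th row of $\Eb$. As a function of this row, $\Gamma\T\omega$ is $\pm X$ times the identity plus a map with Lipschitz constant $O(\rho X)$. So it expands distances by a factor of at least $X/2$. The conditional density of $\Gamma\T\omega$ is therefore at most $(\rho X)^{-10}$, and $|\widehat\chi|^2$ is integrable.

Finally, suppose it is the $l$th coordinate of $\omega_\vv$. Condition on everything except the nine variables $\Theta_{l'l}$ with $l'\ne l$. The nine coordinates of $\Gamma\T\omega$ with index $l'\ne l$ are then independent and uniform on intervals of length $2\rho X$. As $(1+\norm\nu)^{-11}$ is integrable over $\R^9$, the claim follows again.
\end{proof}

\subsection*{Factorizations of small order}

\begin{prop}\label{core}
There are absolute positive integers $k_0$ and $a_0$ such that, for $k\ge k_0$ and $\delta=k^{-172a_0}$, no $\delta$-factorization of order $m<\sqrt k$ exists.
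\end{prop}

\begin{proof}
Suppose that one exists, normalized as in Lemma~\ref{normal}. We take $k_0$ large enough for the estimates below and choose $a_0$ at the end. The notation $X\lesssim X'$ means $X\le k^{C'}X'$ for an absolute constant $C'$ that does not depend on $a_0$. Put
\[
h=k^{-4},\qquad \rho=k^{-5},\qquad L=k^{a_0},\qquad t=L^{41},\qquad T=L^{86},
\]
so that $\delta=L^{-172}=T^{-2}$.

\medskip\noindent\emph{Step 1: polynomial approximation.}
Consider the cubes $K_j:=\y_j+[-\pi h,\pi h]^{25}$, each with its uniform probability measure. They lie in $Y$, because $\norm{\y_j}=1-\sigma$, $q(\y_j)=0$ and $h=\sigma/k$.

Let $\Ab_j$ be the entrywise orthogonal projection of $\Ab$, in $L^2(K_j)$, onto the polynomials of degree at most $d:=kL^{40}$. The projection fixes the right-hand side of \eqref{fact}. Hence
\begin{equation}\label{polyfact}
\du{\Ab_j(\y)}{\Cb_g}=\hat g(\y)+\delta\qquad\mbox{for all }\y\in\R^{25}\mbox{ and all admissible }g.
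\end{equation}
The matrices $\Ab_j(\y)$ need not be positive semidefinite. Step~2 restores this property at the points where we need it.

Put $\Zb_j:=\Ab-\Ab_j$ on $K_j$, extend it periodically, and expand it in the characters $\exp(\mathrm i\,\omega\T(\y-\y_j)/h)$, $\omega\in\mathbb Z^{25}$. Its Fourier coefficients satisfy
\begin{equation}\label{parseval}
\sum_\omega\norm{\widehat\Zb_j(\omega)}^2\le\sup_{\y\in Y}\norm{\Ab(\y)}^2\le m^2<k .
\end{equation}
If $\norm\omega_\infty\le L^{40}$, Taylor's formula approximates the character on $K_j$ by a polynomial of degree less than $d$, with error at most $(25\pi L^{40})^d/d!\le e^{-d}$. Since $\Zb_j$ is orthogonal to that polynomial, $\norm{\widehat\Zb_j(\omega)}^2\le ke^{-2d}$. Therefore
\begin{equation}\label{low}
\sum_{\norm\omega_\infty\le L^{40}}\norm{\widehat\Zb_j(\omega)}^2\le(3L^{40})^{25}\,k\,e^{-2d}\le L^{-360}.
\end{equation}

\medskip\noindent\emph{Step 2: averaging restores positivity.}
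Draw $\Ub$ as above and, independently, $\av$ uniformly from $[-h,h]^{25}$. Define
\[
\Psi(\y):=\av+\Ub\y,\qquad \p_j:=\Psi(\y_j),\qquad
(\mathcal A\Zb)(\y):=\int\Zb(\y+h\Gamma\uu)\,\chi(\uu)\,d\uu .
\]
We have $\norm{\p_j-\y_j}_\infty\le2h$, and $\norm{h\Gamma\uu}\le h$ on the support of $\chi$. So an average taken at $\p_j$ uses only points of $K_j$.

The operator $\mathcal A$ multiplies the Fourier coefficient at $\omega$ by $\widehat\chi(\Gamma\T\omega)$. Given $\Ub$, the point $\p_j$ has density at most $\pi^{25}$ with respect to the uniform measure on $K_j$. Parseval's identity, \eqref{parseval}, \eqref{low} and Lemma~\ref{average} now give
\[
\mathbb E\,\norm{(\mathcal A\Zb_j)(\p_j)}^2\le\pi^{25}\sum_\omega\norm{\widehat\Zb_j(\omega)}^2\;\mathbb E\,|\widehat\chi(\Gamma\T\omega)|^2\lesssim L^{-360}.
\]
As $\delta^2=L^{-344}$, Markov's inequality shows that
\begin{equation}\label{small}
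\norm{(\mathcal A\Zb_j)(\p_j)}<\delta\qquad\mbox{for all }j,
\end{equation}
except with probability $\lesssim L^{-16}$.

Put $\Pb_j:=\mathcal A\Ab_j+\delta\Ib$. This symmetric matrix polynomial has degree at most $d$. It depends on $\Ub$ but not on $\av$. We have
\[
\Pb_j(\p_j)=(\mathcal A\Ab)(\p_j)-(\mathcal A\Zb_j)(\p_j)+\delta\Ib,
\]
and the first term is an average of positive semidefinite matrices of trace at most $m$. So \eqref{small} implies
\begin{equation}\label{pd}
\Pb_j(\p_j)\succ\Ob,\qquad\tr\Pb_j(\p_j)\le3m .
\end{equation}

\medskip\noindent\emph{Step 3: a square root with controlled derivatives.}
Fix $j$. For $1\le l\le l'\le m$, let $\Delta_{l'l}$ be the minor of $\Pb_j$ with rows $1,\dots,l-1,l'$ and columns $1,\dots,l$. Put $\Delta_{00}=1$. These polynomials have degree at most $md\lesssim L^{40}$.

Condition on $\Ub$. Let $P$ be a partial derivative of one of these minors, of order between $0$ and $169$, and let $\partial$ be a coordinate derivative. The point $\p_j$ is uniform on a cube of side $2h$. Lemma~\ref{logder}, applied on coordinate lines, shows that $|\partial P(\p_j)|>t|P(\p_j)|$ has probability $\lesssim L^{-1}\log L$. Counting all $j$, there are $O(km^2)$ such events. If none occurs, induction on the multi-index $\alpha$ gives
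\begin{equation}\label{minors}
|\partial^\alpha\Delta_{l'l}(\p_j)|\le t^{|\alpha|}\,|\Delta_{l'l}(\p_j)|\qquad\mbox{for }|\alpha|\le170 .
\end{equation}
The probability that \eqref{small} or \eqref{minors} fails is $\lesssim L^{-1/2}$, which is less than one if $a_0$ is large enough. From now on we fix $(\Ub,\av)$ for which both hold for all $j$.

By \eqref{pd}, near $\p_j$ we have the Cholesky factorization $\Pb_j=\Rb_j\Rb_j\T$. The lower triangular matrix $\Rb_j$ is analytic there, with entries
\[
(\Rb_j)_{l'l}=\Delta_{l'l}\,(\Delta_{ll}\,\Delta_{l-1,l-1})^{-1/2}.
\]
By \eqref{minors} and the product and chain rules, the derivative $\partial^\alpha$ of each entry at $\p_j$ is at most $O(t^{|\alpha|})$ times the modulus of that entry. Since $\norm{\Rb_j(\p_j)}^2\le3m$, we obtain
\begin{equation}\label{chol}
\norm{\partial^\alpha\Rb_j(\p_j)}\lesssim t^{|\alpha|}\qquad\mbox{for }|\alpha|\le170 .
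\end{equation}

\medskip\noindent\emph{Step 4: testing with the inequalities $g_i$.}
The function $q(\Psi^{-1}\y)=q(\y-\av)$ is $q(\y)$ plus an affine function with bounded coefficients. Hence $\hat g_i\circ\Psi^{-1}=\hat g$ for a quadratic $g$ with $\norm g=O(T)$. If $\norm\y\le1$, then $\norm{\Psi^{-1}\y}\le1+O(h)\le1+\sigma/2$. By Lemma~\ref{valid}, $g/(kT)$ is admissible.

Let $\Cb_i$ be $kT$ times its matrix in the factorization. Then $\Cb_i\succeq\Ob$ and $\tr\Cb_i\le3kT$. By \eqref{polyfact},
\[
\du{\Ab_j(\Psi\y)}{\Cb_i}=\hat g_i(\y)+k/T\qquad\mbox{for all }\y\mbox{ and all }j .
\]
Now $\Psi\y+h\Gamma\uu=\Psi(\y+(\ov,h\uu,\ov))$. So averaging and \eqref{curve} give the exact identity
\begin{equation}\label{ident}
\du{\Pb_j(\Psi\gamma_{ij}(\xi))}{\Cb_i}=\lambda_{ij}\xi^2+c_i,
\end{equation}
where $c_i:=(4k^6+k)/T+\delta\tr\Cb_i\lesssim1/T$.

Fix $i$ and $j$, and expand near $\xi=0$:
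\[
\Hb(\xi):=\Cb_i^{1/2}\,\Rb_j(\Psi\gamma_{ij}(\xi))=\sum_{l\ge0}\Hb_l\,\xi^l .
\]
By \eqref{ident}, $\norm{\Hb(\xi)}^2=\lambda_{ij}\xi^2+c_i$. In particular,
\begin{equation}\label{coeff}
\norm{\Hb_0}^2=c_i\lesssim L^{-86},\qquad\norm{\Hb_1}^2+2\du{\Hb_0}{\Hb_2}=\lambda_{ij}.
\end{equation}
From \eqref{chol} and $\lambda_{ij}\le k^3$ we get $\norm{\Hb_l}\lesssim\sqrt T\,t^l$ for $l\le170$.

This bound is too weak for $l=2$, but the identity improves it. Put $r:=L^{-42}$ and
\[
\widetilde\Hb(\vartheta):=r^{-1}\sum_{l=0}^{170}\Hb_l\,(r\vartheta)^l .
\]
The polynomial $\norm{\widetilde\Hb(\vartheta)}^2$ agrees with $\lambda_{ij}\vartheta^2+c_i/r^2$ through degree $170$, and $c_i/r^2\lesssim L^{-2}$. Each of its higher coefficients has modulus
\[
\lesssim r^{-2}\,T\,(tr)^{171}=L^{84+86-171}\le1 .
\]
Thus $\norm{\widetilde\Hb(\vartheta)}\lesssim1$ on $[-1,1]$. By Lagrange interpolation at $171$ fixed nodes, all coefficients of $\widetilde\Hb$ have norm $\lesssim1$. In particular $\norm{\Hb_2}\lesssim r^{-1}=L^{42}$. Now \eqref{coeff} yields
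\begin{equation}\label{close}
\big|\norm{\Hb_1}^2-\lambda_{ij}\big|\lesssim L^{-43}L^{42}=L^{-1}.
\end{equation}
If $a_0$ is large enough, the left-hand side is at most $1$.

\medskip\noindent\emph{Step 5: rank.}
Let $\Rb_j'$ be the derivative of $\Rb_j$ at $\p_j$ in the direction $\Ub\gamma_{ij}'(0)$. Neither the point nor the direction depends on $i$. We have $\Hb_1=\Cb_i^{1/2}\Rb_j'$, and so
\[
\norm{\Hb_1}^2=\du{\Cb_i}{\Rb_j'(\Rb_j')\T}.
\]
The $k\times k$ matrix with these entries has rank at most $m^2<k$. By \eqref{close} and Lemma~\ref{rank}, it is nonsingular. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\mathcal R$ have order $N$. We may assume $k_0\ge2$. Put $k=k_0(N+2)^2$ and $\delta=k^{-172a_0}$. By Proposition~\ref{core}, there is no $\delta$-factorization of order $N+2$. By Proposition~\ref{reduce},
\[
\gap(\mathcal R)\ge c_0\delta^2\ge c_0\,(9k_0)^{-344a_0}\,N^{-688a_0}.
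\]
\end{proof}

\section{Approximation hierarchies for the copositive relaxation}\label{sec:hier}

We recall the relaxation of \cite{BJL}, allowing auxiliary variables in the linear constraints. Let $\tilde\x=(\x,\x')\in\R^{n'}$, and let $\tilde\Bb\tilde\x\le\tilde\bv$ be a system of $p$ inequalities. We call it a \emph{description} of $F$ if, together with $f_1(\x)\le0$ and $f_2(\x)\le0$, it defines a set whose projection to $\x$ is $F$. With slack variables $\dv\in\R^p$ and multipliers $u_1,u_2,u_3\ge0$, put
\[
\mathcal L(\dv,\tilde\x):=f_0(\x)+u_1f_1(\x)+u_2f_2(\x)+u_3\norm{\tilde\Bb\tilde\x+\dv-\tilde\bv}^2 .
\]
Let $\mathcal C^\star_\Upsilon$ be the cone of symmetric matrices whose quadratic forms are nonnegative on $\Upsilon=\R^{p+1}_+\times\R^{n'}$. The copositive bound is
\begin{equation}\label{cop}
z_{\rm COP}:=\sup_{\mu,\ u\ge0}\{\mu:\Mb(\mathcal L-\mu)\in\mathcal C^\star_\Upsilon\}
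=\sup_{u\ge0}\ \inf_{\dv\ge\ov,\ \tilde\x}\mathcal L(\dv,\tilde\x),
\end{equation}
where the second equality is proved in \cite{BJL}. Its gap is defined as in Section~3.

We also use a theorem of Ben-Tal and Nemirovski \cite{BTN}. For $0<\eps\le1/2$, there is a polyhedron with $O(n\log(1/\eps))$ variables and inequalities whose projection to $\R^n$ contains the unit ball and lies in the concentric ball of radius $1+\eps$. Part (a) below is a direct consequence of that theorem, and we include it for comparison with part (b).

\begin{cor}\label{hier}
Assume {\rm(A1)}, {\rm(A2)} and $\Qb_1\succ\Ob$. The following hold with constants that depend only on the constraints of {\rm(P)}.
\begin{description}
\item[(a)] For $0<\eps\le1/2$, there is a description of $F$ with $p+n'=O(\log(1/\eps))$ for which \eqref{cop} has gap $O(\eps)$.
\item[(b)] Take any description of $F$, and replace $\mathcal C^\star_\Upsilon$ in \eqref{cop} by a subset $\mathcal K$ that is a spectrahedral shadow of order $N$. The resulting bound has gap at least $c(N+3)^{-C}$.
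\end{description}
\end{cor}
\begin{proof}
(a) Add to $\Bb\x\le\bv$ the Ben-Tal--Nemirovski inequalities for both ellipsoids. Let $F'\supseteq F$ be the projection of the resulting polyhedron. It is compact, and $f_1,f_2\le O(\eps)$ on it. By (A1), $F$ contains a point at which $f_1$ and $f_2$ are negative. By convexity, $F'$ therefore lies within $O(\eps)$ of $F$.

By Hoffman's error bound for linear inequalities \cite{Hoff}, for $\dv\ge\ov$ the residual $\norm{\tilde\Bb\tilde\x+\dv-\tilde\bv}$ is at least a positive multiple of $\operatorname{dist}(\x,F')$. Taking $u_1=u_2=0$ and $u_3\to\infty$ in \eqref{cop} gives $z_{\rm COP}\ge\min_{F'}f_0\ge z^*(f_0)-O(\eps)\norm{f_0}$.

(b) Consider the quadratics $f_0$, with arbitrary constant term, for which $\Mb(\mathcal L)\in\mathcal K$ for some $u\ge0$. They are nonnegative on $F$, and they form a spectrahedral shadow of order $N+3$. This is a relaxation of type (b), so Theorem~\ref{main} applies.
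\end{proof}

Thus, for these feasible sets, the copositive gap can be made exponentially small in the order of the copositive constraint. The gap of any semidefinite or polyhedral hierarchy put in its place decreases at best polynomially in the total size.

\begin{rem}{\bf(Scope of the lower bound)}
Theorem~\ref{main} is asymptotic. The exponent $C$ given by the proof is large, so the bound says little at moderate accuracy. It does not apply to methods whose constraints depend on the objective, such as adaptive cutting or branching.

Some rank condition is necessary, because two Euclidean balls have an exact relaxation {\rm\cite{KOY,Burer}}. The value $60$ comes from the number of directions averaged over in Lemma~\ref{average}, and we do not expect it to be sharp. We leave open the smallest possible value. We also leave open whether the CDT problem has relaxations of size polynomial in $n$ and $1/\eps$.
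\end{rem}

\end{document}
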